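# How Much Can Meta Reinforcement Learning Gain? A Sharp Law for MDPs with Linear Transition Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much regret meta reinforcement learning can save over the best algorithm that learns each task in isolation, in explorable episodic MDPs with linear transition models. One algorithm without training tasks competes with the Bayes-optimal learner for all bounded task densities at once, at an additive price set by the roughness of the density. For densities with second-order modulus $\omega$, the gain of meta learning over $N$ episodes is at most $\sqrt N\,\omega(N^{-1/4})$ up to logarithms. A single three-state model gives a matching lower bound for every $\omega$. For $\alpha$-Hölder densities the rate is $N^{(2-\alpha)/4}$. Bias and variance do not determine the gain. If tasks are an unknown bias plus noise of scale $\sigma\ge N^{-1/4}$, the rate is $1/\sigma^2$ for Gaussian noise, $N^{1/4}/\sigma$ for uniform noise and $\sqrt N$ for sign noise. In the uniform case, about $\sigma N^{1/4}$ training tasks are necessary and sufficient to collect the gain.

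## 1 Introduction

A meta learner invests in training tasks in order to suffer less regret on a new one. The return on this investment is measured against independent task reinforcement learning (ITRL), which starts every task from scratch.

Müller and Pacchiano (2022) asked whether this gain can be quantified from a description of the task family. For MDPs with linear transition models, they proved that regularising towards a learned bias improves the regret bound of UC-MatrixRL when the tasks have small variance and large offset. This compares two upper bounds for one algorithm. A better meta learner might gain more, and a better ITRL algorithm might leave nothing to gain. We therefore ask:

*How far is the best ITRL algorithm from the best meta learner, and which property of the task distribution decides this?*

The best meta learner knows the task distribution and plays its Bayes-optimal policy. The regret of that policy is rarely known beyond its order, and the gain can be a lower-order term. We avoid computing either regret. Instead, we show that an isolated learner can simulate the advice that meta training would have given it, by experimenting on the test task.

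Section 4 bounds the cost of this simulation by the distance of the task density from locally affine functions, and proves a matching lower bound. The critical resolution is $N^{-1/4}$. Locating a task to within $\delta$ costs regret about $\delta^{-2}$, whereas abandoning the simulation costs about $\sqrt N$. Section 5 applies the result to families given by a bias and a variance, and treats finitely many training tasks.

## 2 Related Work

Linear transition models were introduced by Yang and Wang (2020) and are a special case of linear mixture MDPs (Ayoub et al., 2020). Learning a bias was developed for supervised learning by Denevi et al. (2018), for linear bandits by Cella et al. (2020), and for MDPs by Müller and Pacchiano (2022).

The closest results on the value of a prior are asymptotic. Lai (1987) gave a prior-free rule for multi-armed bandits that is Bayes-optimal to first order under regular priors. Ye et al. (2023) exhibited a family of instances in which knowing a positive continuous task density helps by at most a factor of 16 in the limit. Neither gives the growth rate of the additive gain for densities that vanish, jump or oscillate.

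Kveton et al. (2021) and Simchowitz et al. (2021) analyse Thompson sampling with learned priors. Zhu et al. (2026) separate a prior-dependent burn-in term in its regret bound. Tamar et al. (2022) and Rimon et al. (2022) bound the number of training tasks needed to approach the Bayes-optimal policy.

Our simulation uses ideas from Bernoulli factories (Keane and O'Brien, 1994). Nested envelopes appear in Nacu and Peres (2005), and Holtz et al. (2011) relate Hölder smoothness to the number of coin tosses a factory needs. The selection step is a variant of the Bernoulli race of Dughmi et al. (2017). Our roughness measure is a version of the averaged modulus of Sendov and Popov (1988). Minimax arguments over priors are used in RL by Buening et al. (2023).

## 3 Background

### 3.1 RL in MDPs with linear transitions

All tasks share a finite state space, an action space, a known reward $r\in[0,1]$, a horizon $H$ and an initial state $s_0$. For known bounded features $\phi\in\mathbb R^d$ and $\psi\in\mathbb R^{d'}$,
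$$P(s'\mid s,a)=\phi(s,a)^\top M\psi(s'),\qquad M=M_0+\sum_{i=1}^D\theta_iE_i .$$
The matrix $M$ is the transition core, and the $E_i$ are orthonormal in the Frobenius inner product. The parameter $\theta$ lies in a compact set $\Theta\subset\mathbb R^D$ of valid cores. Everything except $\theta$ is known and is called the *model*.

An algorithm $\pi$ is any randomised, history-dependent rule for playing $N\ge2$ episodes. Its regret is
$$R(\pi,\theta)=NV_\theta^*-\mathbb E_{\pi,\theta}[\text{total reward}],$$
where $V_\theta^*$ is the optimal value of one episode.

### 3.2 Transfer regret and gain

For a task distribution $\mathcal T$, let
$$\mathrm{Mtr}(\pi,\mathcal T)=\mathbb E_{\theta\sim\mathcal T}R(\pi,\theta),\qquad \mathrm{Mtr}^*(\mathcal T)=\inf_\pi\mathrm{Mtr}(\pi,\mathcal T).$$
The second quantity is the transfer regret of an oracle that knows $\mathcal T$. No amount of meta training does better.

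**Definition 3.1.** A meta learner interacts with $G$ independent tasks from $\mathcal T$ and outputs an algorithm $\hat\pi$. For a class $\mathcal F$ of task distributions, put
$$\mathrm{Exc}_G(\mathcal F)=\inf_{\text{meta learners}}\ \sup_{\mathcal T\in\mathcal F}\big[\mathbb E\,\mathrm{Mtr}(\hat\pi,\mathcal T)-\mathrm{Mtr}^*(\mathcal T)\big].$$
The *gain of meta learning* is $\mathrm{Gain}(\mathcal F)=\mathrm{Exc}_0(\mathcal F)$, the excess of the best ITRL algorithm.

### 3.3 Assumptions

**Assumption 3.2 (Baseline).** There is $\Gamma\ge H$ such that, for each $n\le N$, some algorithm has regret at most $\Gamma\sqrt n$ over $n$ episodes of every task.

Under the feature regularity conditions of Yang and Wang (2020), UC-MatrixRL provides this. Its $\Gamma$ is polynomial in $d$, $H$, the regularity constants and $\ln N$.

**Assumption 3.3 (Probes).** There are $b,\tau\ge1$ and, for each $i\le D$, a procedure called a *probe*. In every task it uses at most $\tau$ episodes in expectation and returns $Y\in[-b,b]$ with $\mathbb EY=\theta_i$.

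Probes exist whenever the features can be explored, even if the learner cannot choose which states it visits. Write $K_\psi=\sum_s\psi(s)\psi(s)^\top$.

**Lemma 3.4.** Suppose that $0\in\Theta$, $\|\phi\|\le1$ and $\|K_\psi^{-1}\psi\|\le C_\psi'$. Suppose that for every unit vector $v$ there is a strategy which, in every task, meets a pair with $|\langle v,\phi(s,a)\rangle|\ge\gamma$ within $m$ episodes in expectation. Then Assumption 3.3 holds with $\tau=2m/\gamma^2$ and $b=\max\{1,4\sqrt d\,C'_\psi/\gamma\}$.

For example, $m=\gamma^{-2}$ works if a known policy has $\frac1H\mathbb E\sum_h\phi_h\phi_h^\top\succeq2\gamma^2I$ in every task. Some assumption of this kind is necessary, as the remark in Appendix E shows.

Both assumptions are in force from now on. We set
$$\beta=(4NH)^{-2},\qquad \kappa=3H\tau D^2b^2\ln(2D/\beta).$$
The letters $c,C$ denote positive universal constants. The notation $\tilde O$ hides factors polynomial in $D,H,\tau,b,\Gamma$ and $\ln N$.

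## 4 Independent task learning against an oracle

### 4.1 Roughness of a task distribution

A *density* is a bounded Borel function $f:\mathbb R^D\to[0,\infty)$ with $\int_\Theta f=1$. We identify it with the distribution it induces on $\Theta$. Its values outside $\Theta$ can be chosen freely, so the known boundary of $\Theta$ need not count as roughness. Define
$$\mathrm{osc}_\delta f(\theta)=\min_{\ell\text{ affine}}\ \sup_{\|y-\theta\|<\delta}|f(y)-\ell(y)|,$$
$$\Omega(f,\delta)=\int_\Theta\mathrm{osc}_\delta f(\theta)\,d\theta,\qquad \mathrm{Env}(f,\varrho)=\int_\Theta\ \sup_{\|y-\theta\|<\varrho}f(y)\,d\theta .$$
The roughness $\Omega(f,\delta)$ is nondecreasing in $\delta$, and $\mathrm{Env}(f,\varrho)\ge1$.

### 4.2 Meta transfer regret bound

**Theorem 4.1 (One algorithm for all densities).** Fix a model, $N$ and a scale $\varrho\in(0,1]$. There is an algorithm $\pi$, using no training tasks, such that for every density $f$,
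$$\mathrm{Mtr}(\pi,f)\le\mathrm{Mtr}^*(f)+C\kappa\left[\frac{\mathrm{Env}(f,\varrho)}{\varrho^2}+\int_{N^{-1/4}}^{\varrho}\frac{\Omega(f,\delta)}{\delta^3}\,d\delta\right]+C\,\Gamma\sqrt N\;\Omega(f,N^{-1/4}).$$
The integral is zero if $\varrho\le N^{-1/4}$.

The coefficient of $\mathrm{Mtr}^*(f)$ is one. The density may be discontinuous and may vanish on an unknown set.

The proof is in Appendix C. By the minimax theorem, it suffices to treat a density drawn at random from a known finite list. The learner samples an index from its posterior *given the true task*, although it does not know that task. It then restarts with the Bayes-optimal algorithm of the sampled density. Apart from a rare failure event, the sampled index and the task have essentially the same joint law as the true index and the task.

To sample cheaply, the learner encloses the density between nested pairs of affine functions. A coin whose bias is affine in $\theta$ can be tossed with one unbiased estimate. A finer estimate is needed only with probability proportional to the remaining gap.

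### 4.3 The gain of meta learning

Call $\omega:(0,1]\to(0,1]$ a *modulus* if it is nondecreasing, $\omega(1)=1$, and $\omega(\delta)/\delta^2$ is nonincreasing. Let
$$\mathcal F_\omega=\{f:\ \mathrm{Env}(f,1)\le C_0,\ \ \Omega(f,\delta)\le C_0\,\omega(\delta)\ \text{for all }\delta\le1\}.$$

**Theorem 4.2 (Sharp law).**

(a) In every model and for every modulus,
$$\mathrm{Gain}(\mathcal F_\omega)\le CC_0(\kappa\ln N+\Gamma)\,\sqrt N\,\omega(N^{-1/4}).$$

(b) There is one model, with three states and $D=H=2$, such that for all $C_0,N\ge C$, every modulus, and every $0\le G\le1/\omega(N^{-1/4})$,
$$\mathrm{Exc}_G(\mathcal F_\omega)\ge c\sqrt N\,\omega(N^{-1/4})-C\ln N .$$
For $\omega(\delta)=\delta^\alpha$, the densities used in (b) have universally bounded Hölder norm of order $\alpha$.

The proof is in Appendix D. We note three consequences.

1. **Hölder densities.** For $0<\alpha<2$, the worst-case gain is $N^{(2-\alpha)/4}$ up to logarithms. Every exponent between $0$ and $1/2$ occurs in the same model.
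2. **Lipschitz densities.** Their gain can still grow as $N^{1/4}$. Two derivatives are exactly what is needed to guarantee a polylogarithmic gain.
3. **No smoothness.** For $\omega\equiv1$ the gain can have the order $\sqrt N$ of the whole ITRL regret.

## 5 Meta learning a bias

### 5.1 ITRL vs meta RL for bias and variance families

Let $\theta=W+\sigma Z$, with unknown bias $W$, known scale $\sigma\le1$, and independent coordinates $Z_i$. We consider standard Gaussian noise, uniform noise on $[-1,1]$, and uniform signs. For the last two, $W$ ranges over the values for which the support lies in $\Theta$. Gaussian tasks are conditioned on $\Theta$, and $W$ ranges over the values for which this event has probability at least $1/2$.

**Theorem 5.1.** In every model, the gain for each family is at most $\tilde O(1)$ times the entry below.

| Noise | Gain |
|---|---|
| Gaussian | $\min\{\sqrt N,\ 1/\sigma^{2}\}$ |
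| Uniform | $\min\{\sqrt N,\ N^{1/4}/\sigma\}$ |
| Signs | $\sqrt N$ |

Conversely, for each row and all $\sigma\le c$, $N\ge C$, there is a model with $D=b=\tau=1$ and $H=2$ in which the gain is at least $c$ times the entry.

The proof is in Appendix E. The three families have variances of the same order, and the size of the bias does not appear in the rates. For $\sigma\le N^{-1/4}$ all three can gain order $\sqrt N$. Above this threshold, the shape of the noise decides the rate.

### 5.2 Collecting the gain from training tasks

Let $\mathcal U_\sigma$ be the uniform family. Its gain comes from knowing where the support ends, and learning this takes many tasks.

**Theorem 5.2.**

(a) In every model, for $1\le G\le\sigma N$,
$$\mathrm{Exc}_G(\mathcal U_\sigma)\le\tilde O\left(\frac{N^{1/4}}{\sigma}\Big(\frac{\sigma N^{1/4}}{G}\Big)^{1/3}\right).$$
The learner plays $\tilde O(G^2/\sigma^2)$ episodes per training task in expectation.

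(b) If $\sigma\le c$ and $1\le G\le c\,\sigma N^{1/4}/\ln^{3/2}N$, there is a model with $D=b=\tau=1$ and $H=2$ in which
$$\mathrm{Exc}_G(\mathcal U_\sigma)\ge\frac{c\,N^{1/4}}{\sigma\ln^{5/2}N}.$$
This holds even if the training cores are revealed exactly.

The proof is in Appendix F. Up to logarithms, fewer than $\sigma N^{1/4}$ training tasks leave the worst-case excess at its ITRL order. Beyond that number, the excess becomes a vanishing fraction of it. At the threshold, each training task needs only $\tilde O(\sqrt N)$ episodes.

## 6 Discussion

In explorable linear transition models, a gain that grows polynomially with $N$ must come from fine structure in the task distribution, such as edges, gaps or atoms. An isolated learner can reproduce the benefit of the smooth part at small cost.

This bears on the question of Müller and Pacchiano (2022) whether meta learning works through a bias or through features. A bias under Gaussian noise of fixed size saves at most polylogarithmic regret. An exact linear constraint shared by the cores can save order $\sqrt N$, since the last row of Theorem 5.1 uses only an atom in one coordinate.

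The results have limits.

- The algorithm of Theorem 4.1 comes from a minimax argument and calls Bayes-optimal policies. We claim no computational efficiency, and it needs $N$ and $\varrho$.
- The lower bounds hold for particular models, and other models may allow less gain.
- The bounds match in $N$, $\omega$ and $\sigma$ up to logarithms. We do not claim sharpness in $D$ or $H$, or for the exponent $1/3$ in Theorem 5.2(a).

# Supplementary Material

Appendices A and B contain conventions and lemmas. Appendices C to F prove the four theorems in order.

## A Notation

Balls $B(x,r)$ are open and Euclidean, and $2B$ is the concentric ball of twice the radius. The *baseline* is the algorithm of Assumption 3.2, and $\bar R=\Gamma\sqrt N$. The *cost* of a procedure is $H$ times its expected number of episodes.

We build algorithms by running procedures one after another on fresh episodes and cutting off after $N$ episodes. The conditional expected regret of each episode lies in $[0,H]$, so cutting off cannot increase regret. In particular, probing and then starting $\pi$ afresh has regret at most the probing cost plus $\mathbb ER(\pi,\theta)$. Here $\pi$ may depend on the outcome of the probing.

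The lower bounds use the chain rule for relative entropy, Pinsker's inequality, and
$$\mathrm{KL}(\mathrm{Ber}\,p\,\|\,\mathrm{Ber}\,q)\le\frac{(p-q)^2}{q(1-q)},\qquad P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.$$
The last is the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2).

## B Useful lemmas

**Proof of Lemma 3.4.** We first estimate $v^\top Mz$ for unit vectors $v,z$. In one phase, wait for a step whose feature $\phi$ has $w=\langle v,\phi\rangle$ with $|w|\ge\gamma$. Observe the next state $s'$ and put $y=\psi(s')^\top K_\psi^{-1}z$. Then $|y|\le C'_\psi$, and the conditional mean of $y$ is $\phi^\top Mz$.

Let $v'=v-w\phi$. Since $\|v'\|^2\le1-w^2$, we have $1-\|v'\|\ge w^2/2$. With probability $1-\|v'\|$, stop and return $wy/(1-\|v'\|)$. Otherwise begin a new phase with $v'/\|v'\|$.

The output is bounded by $2C'_\psi/\gamma$, and the expected number of phases is at most $2/\gamma^2$. Iterating the identity
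$$v^\top Mz=w\,\phi^\top Mz+v'^\top Mz$$
shows that the output is unbiased, since the remainder after $k$ phases is at most $(1-\gamma^2/2)^k\|M\|$.

Now take a singular value decomposition $E_i=\sum_j\mu_jv_jz_j^\top$, so that $\mu=\sum_j\mu_j\le\sqrt d$. Choose $j$ with probability $\mu_j/\mu$ and multiply the estimate of $v_j^\top Mz_j$ by $\mu$. This estimates $\langle E_i,M\rangle$ and is bounded by $2\sqrt dC'_\psi/\gamma$. Finally subtract $\langle E_i,M_0\rangle$, which obeys the same bound because $M_0$ is a task. ∎

**Lemma B.1 (Localisation).** For $\delta\le1$ there is a procedure $\mathrm{Loc}(\delta)$ of cost at most $\kappa/\delta^2$ whose output $X$ satisfies
$$\mathbb EX=\theta,\qquad \mathbb E\|X-\theta\|^2\le\delta^2,\qquad \mathbb P(\|X-\theta\|\ge\delta)\le\beta .$$

*Proof.* Average $\lceil2Db^2\delta^{-2}\ln(2D/\beta)\rceil$ probes of each coordinate. Apply Hoeffding's inequality with deviation $\delta/\sqrt D$ and a union bound. ∎

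We call the output *good* if $\|X-\theta\|<\delta$.

**Lemma B.2 (Nested strips).** Let $B$ be a ball, let $L,\ell$ be affine, and let $w,e\ge0$. Suppose that $L\le f\le L+w$ and $|f-\ell|\le e$ on $2B$. Then there are an affine $L'$ and a number $0\le w'\le6e$ such that
$$L\le L'\le f\le L'+w'\le L+w\qquad\text{on }B.$$

*Proof.* Subtracting $L$ from $f$ and $\ell$, we may assume $L=0$. If $e\le\ell\le w-e$ on $B$, take $L'=\ell-e$ and $w'=2e$.

Suppose instead that $\ell(x)<e$ for some $x\in B$, and let $r$ be the radius of $B$. Moving distance $r$ from $x$ stays in $2B$, where $\ell\ge-e$. Hence $r\|\nabla\ell\|\le2e$. It follows that $\ell\le5e$ and $f\le6e$ on $B$. Take $L'=0$ and $w'=\min\{w,6e\}$.

If $\ell(x)>w-e$ for some $x\in B$, the same argument applied to $w-f$ gives $w'=\min\{w,6e\}$ and $L'=w-w'$. ∎

**Lemma B.3 (Membership test).** Let $Q\subset\mathbb R^D$ be closed, let $t(\theta)=\mathrm{dist}(\theta,Q^c)$, and let $x\in[N^{-1/4},1]$. There is a test of cost at most $C\kappa(1+\max\{t(\theta),x\}^{-2})$ with the following properties.

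- If $\theta\notin Q$, it answers "inside" with probability at most $1/(NH)$.
- If $t(\theta)>2x$, it answers "inside" with probability at least $1-1/(NH)$.

*Proof.* Let $J$ be minimal with $2^{-J}\le x$. For $j=0,\dots,J$, compute $X=\mathrm{Loc}(2^{-j})$ and stop with "inside" if $B(X,2^{-j})\subset Q$.

A false "inside" requires a bad estimate, which has probability at most $(J+1)\beta\le1/(NH)$. If $2^{1-j}<t(\theta)$, the test survives level $j$ with probability at most $\beta$. This gives the second property. Summing the costs $\kappa4^j$ with these probabilities, and using $\beta/x^2\le1$, gives the cost bound. ∎

**Lemma B.4 (Safeguard).** For every algorithm $\pi$ and $\lambda\in[1,\sqrt N]$ there is an algorithm $\pi_\lambda$ such that, for all $\theta$,
$$R(\pi_\lambda,\theta)\le\min\{R(\pi,\theta)+9\bar R/\lambda,\ \ C\lambda\bar R\sqrt{\ln N}\}.$$

This trade-off has the form of the Pareto frontier of Lattimore (2015).

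*Proof.* Run the baseline for $n=\lceil N/\lambda^2\rceil$ episodes, at regret at most $2\bar R/\lambda$. Let $v$ be its average return minus $H\sqrt{\ln N/n}$, and put $e=V^*_\theta-v$. Azuma's inequality gives $\mathbb P(e<0)\le1/N$. Also
$$N\,\mathbb E|e|\le N(\Gamma+H+H\sqrt{\ln N})/\sqrt n\le C\lambda\bar R\sqrt{\ln N}.$$

Draw $U$ uniformly from $[0,\lambda\bar R]$ and start $\pi$. Let $Z_t$ be $tv$ minus the reward of its first $t$ episodes. After the first episode $T$ with $Z_T>U$, switch to the baseline. If there is no such episode, put $T=N$.

For the analysis, let $\pi$ run for all $N$ episodes, independently of $U$. Write
$$Z_t=A_t-te+\xi_t,$$
where $A_t$ is the sum of the conditional expected regrets and $\xi_t$ is a martingale. The process $A_t$ is nondecreasing and $\mathbb EA_N=R(\pi,\theta)$. By Doob's inequality, $\xi^*=\max_t|\xi_t|$ has mean at most $2H\sqrt N\le2\bar R$.

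The regret after the initial $n$ episodes is at most $\mathbb EA_T+\bar R\,\mathbb P(\text{switch})$. Since $Z_T\le\lambda\bar R+H$, we have $A_T\le\lambda\bar R+H+N|e|+\xi^*$. This proves the second bound.

For the first bound, let $t_0\ge1$ be the first time with $A_N-A_{t_0}<\bar R$. A switch before $t_0$ saves at least $\bar R$ and costs at most $\bar R$. A switch at or after $t_0$ requires
$$Z_{t_0-1}\le U<\max_{t\ge t_0}Z_t .$$
If $e\ge0$, this interval has length at most $\bar R+H+2\xi^*$, and it is independent of $U$. Such a switch therefore has probability at most $6/\lambda+1/N\le7/\lambda$. It loses at most $\bar R$. ∎

**Lemma B.5 (Two distributions).** Suppose $G\cdot\mathrm{TV}(\mathcal T_0,\mathcal T_1)\le1/2$ and
$$\sum_{i=0,1}\big[\mathrm{Mtr}(\pi,\mathcal T_i)-\mathrm{Mtr}^*(\mathcal T_i)\big]\ge\Delta\qquad\text{for every }\pi .$$
Then $\mathrm{Exc}_G(\{\mathcal T_0,\mathcal T_1\})\ge\Delta/4$, even if the training cores are revealed.

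*Proof.* Couple the two training samples so that they, and the outputs of the learner, agree with probability at least $1/2$. Both excesses are nonnegative, so their expectations sum to at least $\Delta/2$. ∎

## C Proof of Theorem 4.1

Let $\delta_j=\varrho\,5^{-j}$, and let $K\ge1$ be minimal with $\delta_K\le N^{-1/4}$. Then $K\le N$ and $\delta_K^{-2}\le25\max\{\varrho^{-2},\sqrt N\}$. Put
$$\zeta=K\beta+\sqrt\beta\le\frac1{2NH},\qquad\text{so that}\qquad \zeta/\delta_K^2\le25/\varrho^2 .$$

The estimate at level $j$ is $X_j=\mathrm{Loc}(\delta_{j+1})$, and its ball is $B_j=B(X_j,2\delta_{j+1})$. If $X_{j-1}$ and $X_j$ are good, the triangle inequality gives
$$B(\theta,\delta_{j+1})\subset B_j\subset2B_j\subset B(\theta,\delta_j)\subset B_{j-1}.\tag{1}$$

### C.1 A coin for one density

The following procedure takes a density $f$ and a pilot estimate $X_0$ with $w_0=\sup_{B_0}f>0$. It returns *accept*, *reject* or *fail*.

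> **Algorithm 1 (Density coin).** With probability $\zeta$, fail. Otherwise put $L_0=0$ and, for $j=1,\dots,K$:
>
> 1. Compute $X_j$. If $2B_j\not\subset B_{j-1}$, fail.
> 2. Apply Lemma B.2 to $(L_{j-1},w_{j-1})$, with $B=B_j$ and a best affine approximation of $f$ on $2B_j$. Call the result $(L_j,w_j)$.
> 3. With probability $w_j/w_{j-1}$, go to the next level.
> 4. Otherwise compute a fresh $Y=\mathrm{Loc}(\delta_{j+1})$ and let $p_j=(L_j-L_{j-1})/(w_{j-1}-w_j)$. Accept with probability $p_j(Y)$ clipped to $[0,1]$, and reject otherwise.
>
> If level $K$ is passed, fail.

The best approximation can be chosen measurably, because its error is Borel in the centre of the ball and is continuous and coercive in the affine function.

**Lemma C.1.** Fix $\theta$ and a good $X_0$, and write $o_j=\mathrm{osc}_{\delta_j}f(\theta)$. Then
$$w_0\,\mathbb P(\text{accept})\le f(\theta)+\zeta w_0,\qquad w_0\,\mathbb P(\text{fail})\le6o_K+2\zeta w_0,\tag{2}$$
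$$w_0\,\mathbb P(\text{accept or fail})\ge(1-\zeta)f(\theta),\tag{3}$$
$$w_0\cdot\text{cost}\le C\kappa\Big[\frac{w_0}{\varrho^2}+\sum_{j=1}^{K-1}\frac{o_j}{\delta_j^2}\Big].\tag{4}$$

*Proof.* First omit the initial failure. To compute probabilities, we may draw $X_1,\dots,X_K$ in advance. They are all good with probability at least $1-K\beta$. Condition on such a sequence.

By (1), step 1 never fails, and $w_j\le6o_j$ for $j\ge1$. Step 4 is executed at level $j$ with probability $(w_{j-1}-w_j)/w_0$. The coin fails with probability $w_K/w_0$.

The strips are nested, so $p_j$ takes values in $[0,1]$ on $B_j$. Hence $\|\nabla p_j\|\le1/\delta_{j+1}$. Since $p_j$ is affine, $\mathbb Ep_j(Y)=p_j(\theta)$. By (1), clipping occurs only if $Y$ is bad. By Cauchy–Schwarz and Lemma B.1, it changes the mean by at most
$$\|\nabla p_j\|\;\mathbb E\big[\|Y-\theta\|\,\mathbf 1\{Y\text{ bad}\}\big]\le\sqrt\beta .$$
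The acceptance probability is therefore within $\sqrt\beta$ of
$$\sum_{j=1}^K\frac{L_j(\theta)-L_{j-1}(\theta)}{w_0}=\frac{L_K(\theta)}{w_0}.$$
Levels with $w_j=w_{j-1}$ have $L_j=L_{j-1}$ and contribute nothing.

We have $L_K(\theta)\le f(\theta)\le L_K(\theta)+w_K$ and $f(\theta)\le w_0$. Removing the conditioning gives
$$\mathbb P(\text{accept})\le\frac{f(\theta)}{w_0}+\zeta,\qquad \mathbb P(\text{fail})\le\frac{6o_K}{w_0}+\zeta,\qquad \mathbb P(\text{accept or fail})\ge\frac{f(\theta)}{w_0}-\zeta .$$
Restoring the initial failure gives (2). It also gives (3), since $\zeta+(1-\zeta)(y-\zeta)\ge(1-\zeta)y$.

Given that level $j$ is reached, it costs at most $2\kappa/\delta_{j+1}^2=1250\kappa/\delta_{j-1}^2$. For $j\ge2$, it is reached with probability at most $6o_{j-1}/w_0+\zeta$. Summing over $j$ and using $\zeta/\delta_K^2\le25/\varrho^2$ gives (4). ∎

### C.2 A race between finitely many densities

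Let $\Phi(f)$ be the sum of the error terms in Theorem 4.1, taken with $C=1$. Note that $\Phi(f)\ge\kappa/\varrho^2\ge1$.

**Lemma C.2.** For densities $f_1,\dots,f_m$ and a probability vector $\nu$, some algorithm $\pi$ satisfies
$$\sum_i\nu_i\,\mathrm{Mtr}(\pi,f_i)\le\sum_i\nu_i\big[\mathrm{Mtr}^*(f_i)+C\,\Phi(f_i)\big].$$

*Proof.* Choose $\pi_i$ with $\mathrm{Mtr}(\pi_i,f_i)\le\mathrm{Mtr}^*(f_i)+1$, and put $\bar f=\sum_i\nu_if_i$.

> **Algorithm 2 (Race).** Compute $X_0$. Put $w^{(i)}=\sup_{B_0}f_i$ and $\bar w=\sum_i\nu_iw^{(i)}$. If $\bar w=0$, run the baseline. Otherwise repeat the following round.
>
> Draw $i$ with probability $\nu_iw^{(i)}/\bar w$ and toss the coin of $f_i$. On accept, leave the loop and run $\pi_i$. On fail, leave the loop and run the baseline. On reject, start a new round.

Fix $\theta$ with $\bar f(\theta)>0$ and a good $X_0$. The rounds are then independent and identically distributed. By (3), each is the last with probability at least $(1-\zeta)\bar f(\theta)/\bar w$.

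Charge to a round its probing cost and the regret of the algorithm it launches, if any. By Wald's identity, the expected total charge $\mathcal C$ is the expected number of rounds times the expected charge of one round. Thus
$$(1-\zeta)\bar f(\theta)\,\mathcal C\le\sum_i\nu_iw^{(i)}\Big[\mathbb P_i(\text{accept})R(\pi_i,\theta)+\mathbb P_i(\text{fail})\min\{\bar R,NH\}+\text{cost}_i\Big].$$

Since $B_0\subset B(\theta,\varrho)$, we have $w^{(i)}\le\sup_{B(\theta,\varrho)}f_i$. By (2), (4) and $\zeta NH\le1/2$, the right side is at most
$$\sum_i\nu_i\Big[f_i(\theta)R(\pi_i,\theta)+6\bar R\,\mathrm{osc}_{\delta_K}f_i(\theta)+\frac{C\kappa}{\varrho^2}\sup_{B(\theta,\varrho)}f_i+C\kappa\sum_{j=1}^{K-1}\frac{\mathrm{osc}_{\delta_j}f_i(\theta)}{\delta_j^2}\Big].$$

This bound does not depend on $X_0$. Integrate it over $\Theta$. Monotonicity of $\Omega$ gives $\Omega(f,\delta_K)\le\Omega(f,N^{-1/4})$ and
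$$\frac{\Omega(f,\delta_j)}{\delta_j^2}\le3\int_{\delta_j}^{\delta_{j-1}}\frac{\Omega(f,\delta)}{\delta^3}\,d\delta .$$
For $1\le j<K$, these intervals lie in $[N^{-1/4},\varrho]$. The integrated bound is therefore at most $\sum_i\nu_i[\mathrm{Mtr}(\pi_i,f_i)+C\Phi(f_i)]$.

Dividing by $1-\zeta$ increases the first term by at most $2\zeta NH\le1$ and at most doubles the second. The pilot costs at most $25\kappa/\varrho^2$, and a bad pilot adds at most $\beta NH\le1$. All these terms are absorbed by $C\Phi(f_i)$. Since $\sum_i\nu_i\mathrm{Mtr}(\pi,f_i)=\int_\Theta\bar f\,R(\pi,\cdot)$, the lemma follows. ∎

### C.3 One algorithm for all densities

The features are bounded and the state space is finite. Hence the transition laws are Lipschitz in $\theta$ in total variation, uniformly over states and actions. The functions $R(\pi,\cdot)$ are therefore uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, their closure $\mathcal R$ in the supremum norm is compact. It is convex because algorithms can be mixed.

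For each density $f$, consider the closed set
$$\mathcal R_f=\Big\{g\in\mathcal R:\ \int_\Theta gf\le\mathrm{Mtr}^*(f)+C\Phi(f)\Big\},$$
with the constant of Lemma C.2. For any $f_1,\dots,f_m$, the minimax theorem and that lemma give
$$\min_{g\in\mathcal R}\max_i\Big[\int gf_i-\mathrm{Mtr}^*(f_i)-C\Phi(f_i)\Big]=\max_\nu\min_{g\in\mathcal R}\sum_i\nu_i\Big[\int gf_i-\mathrm{Mtr}^*(f_i)-C\Phi(f_i)\Big]\le0 .$$
So the sets $\mathcal R_f$ have the finite intersection property, and some $g$ belongs to all of them. Any $\pi$ with $\|R(\pi,\cdot)-g\|_\infty\le1$ proves the theorem. ∎

## D Proof of Theorem 4.2

For (a), apply Theorem 4.1 with $\varrho=1$. For $N^{-1/4}\le\delta\le1$ we have $1\le\omega(\delta)/\delta^2\le\sqrt N\omega(N^{-1/4})$, which bounds all three terms. We now prove (b).

**The model.** Let $H=2$ and $\theta=(u,x)\in[-1,1]^2$. The states are $s_0,s_+,s_-$. The reward is one in $s_+$ and zero elsewhere. Action $a\in[0,1]$ leads from $s_0$ to $s_+$ with probability
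$$p_\theta(a)=\frac12+\frac{u+ax-a^2/2}{10}\in\Big[\frac14,\frac34\Big],$$
and otherwise to $s_-$.

This is a linear transition model. Take $\phi(s_0,a)=(1,a^2,1,a)$, $\phi(s_\pm,a)=(1,0,0,0)$, $\psi(s_\pm)=(1,\pm\frac1{10})$ and $\psi(s_0)=0$. The columns of $M$ are $(\frac12,0,0,0)$ and $(0,-\frac12,u,x)$. Actions $0$ and $1$ provide probes with $\tau=2$ and $b=11$. The model is a linear bandit, so Assumption 3.2 holds with $\Gamma\le C\ln N$.

For $x\le0$, action $0$ is optimal. For $x\in[0,1]$, action $a$ has regret $(a-x)^2/20$.

**The densities.** Let $\delta=N^{-1/4}$. Let $\Lambda\ge3$ be a large constant fixed below, and take $N$ large in terms of $\Lambda$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$, with integral one. For $i\in\{0,1\}$ and $1\le k\le\lfloor1/(2\Lambda\delta)\rfloor$, put $x_{k,i}=(k\Lambda+i)\delta$. Define
$$f_i(u,x)=2(1-m)\,\chi(4x+3)+\frac{\omega(\delta)}{\Lambda^2}\sum_k\chi\Big(\frac{\Lambda(x-x_{k,i})}{\delta}\Big).$$
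The first term is a background supported on $x\le-1/2$. The second consists of disjoint stripes in $x>0$, and $m$ is their total mass in $\Theta$. We have
$$\frac{\omega(\delta)}{2\Lambda^4}\le m\le\frac{\omega(\delta)}{\Lambda^4},\qquad \mathrm{TV}(f_0,f_1)\le m .$$

The bounds on the height and second derivative of the two terms give
$$\mathrm{osc}_tf_i\le Ct^2+C\omega(\delta)\min\{1,t^2/\delta^2\}\le C\omega(t).$$
Also $f_i\le2$. Thus $f_0,f_1\in\mathcal F_\omega$ for $C_0\ge C$. If $\omega(t)=t^\alpha$, the stripes have Hölder norm at most $C\delta^\alpha\Lambda^{-2}(\Lambda/\delta)^\alpha\le C$.

**The oracle.** Suppose $i$ is known. With $C\ln N$ probes, decide between background and stripes with error probability at most $1/N$. On the background, play $0$. Otherwise average $n=\lceil\sqrt N\Lambda^{-2/3}\rceil$ fresh probes to obtain $\hat x$, and play the centre $\hat a\in\{x_{k,i}\}_k$ nearest to $\hat x$.

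Let $x$ lie in a stripe. If $|\hat x-x|\le\Lambda\delta/4$, then $\hat a$ is the centre of that stripe and $|\hat a-x|\le\delta/\Lambda$. Otherwise $|\hat a-x|\le3|\hat x-x|$. Since $\mathbb E(\hat x-x)^4\le C/n^2$,
$$\mathbb E(\hat a-x)^2\le\frac{\delta^2}{\Lambda^2}+\frac{C}{(n\Lambda\delta)^2}.$$
The second stage therefore has regret at most $C\sqrt N\Lambda^{-2/3}$. Hence
$$\mathrm{Mtr}^*(f_i)\le C\ln N+Cm\sqrt N\,\Lambda^{-2/3},\tag{5}$$
where $C$ does not depend on $\Lambda$.

**An arbitrary algorithm.** As in Rusmevichientong and Tsitsiklis (2010), information about the best action has to be paid for in regret. Take $\theta=(u,x)$ in a stripe of $f_0$ with $|u|\le1/2$, and put $\theta'=(u-\delta x,\,x+\delta)\in\Theta$. Then
$$p_{\theta'}(a)-p_\theta(a)=\delta(a-x)/10 .$$
By the chain rule, the relative entropy between the laws of the whole interaction under $\theta$ and $\theta'$ is at most $2\delta^2R(\pi,\theta)$.

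Let $E$ be the event that at least $N/2$ of the actions at $s_0$ exceed $x+\delta/2$. The regrets of the chosen actions sum to at least $\sqrt N/160$ on $E$ under $\theta$, and on $E^c$ under $\theta'$. The Bretagnolle–Huber inequality gives
$$R(\pi,\theta)+R(\pi,\theta')\ge\frac{\sqrt N}{320}\exp\Big(-\frac{2R(\pi,\theta)}{\sqrt N}\Big).$$
This forces $R(\pi,\theta)+R(\pi,\theta')\ge\sqrt N/400$.

The map $\theta\mapsto\theta'$ preserves Lebesgue measure, and $f_1(\theta')=f_0(\theta)$. The points $\theta$ under consideration have mass $m/2$. Therefore
$$\mathrm{Mtr}(\pi,f_0)+\mathrm{Mtr}(\pi,f_1)\ge m\sqrt N/800 .$$
Fix $\Lambda$ so that the last term of (5) is at most $m\sqrt N/3200$. The two excesses then sum to at least $m\sqrt N/1600-C\ln N$. Since $Gm\le1/2$, Lemma B.5 completes the proof. ∎

## E Proof of Theorem 5.1

### E.1 Upper bounds

The baseline bounds every gain by $\Gamma\sqrt N$. This settles the third row. It also settles the first two whenever the scale $\varrho$ chosen below is smaller than $N^{-1/4}$. So assume $\varrho\ge N^{-1/4}$.

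*Uniform noise.* Take $\varrho=\sigma/D$, so that $\mathrm{Env}(f,\varrho)\le(1+1/D)^D\le3$. The oscillation vanishes except within $\delta$ of the boundary of the cube. For $\delta\le\varrho$,
$$\Omega(f,\delta)\le(1+\delta/\sigma)^D-(1-\delta/\sigma)^D\le3D\delta/\sigma .$$
Theorem 4.1 bounds the gain by $C(\kappa+\Gamma)DN^{1/4}/\sigma$.

*Gaussian noise.* Take $\varrho=\sigma/\sqrt D$. The density is the Gaussian density $g$ times a constant that is at most two. Put $z=\|\theta-W\|/\sigma$. For $y\in B(\theta,\varrho)$,
$$g(y)\le g(\theta)e^{z/\sqrt D},\qquad \|\nabla^2g(y)\|\le g(y)(z+1)^2/\sigma^2 .$$
Integrating gives $\mathrm{Env}(f,\varrho)\le C$ and $\Omega(f,\delta)\le CD\delta^2/\sigma^2$ for $\delta\le\varrho$. Theorem 4.1 bounds the gain by $C(\kappa\ln N+\Gamma)D/\sigma^2$.

### E.2 Lower bounds

**The model.** Fix $\delta\in[N^{-1/4},1/4]$ and put $\varepsilon=1/(\delta^3N)\le\delta$. Use the states and horizon of Appendix D, with $\theta\in[-\frac12,\frac12]$ and reward one in $s_+$. There are three actions at $s_0$.

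- Actions $a=\pm1$ earn reward one and lead to $s_+$ with probability $(1+\varepsilon a\theta)/2$.
- The probe action earns nothing and leads to $s_+$ with probability $(1+\theta)/2$.

Here $M=\mathrm{diag}(1,\theta)$, $\psi(s_\pm)=(1,\pm1)/2$ and $\psi(s_0)=0$. The feature $\phi$ is $(1,\varepsilon a)$ or $(1,1)$ at $s_0$, and $(1,0)$ elsewhere. We have $b=\tau=1$. The model is a three-armed bandit, so $\Gamma\le C$.

The wrong sign has regret $\varepsilon|\theta|$ per episode, and the probe action has regret at least $3/4$. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P_{\pi,\theta}\,\|\,\mathbb P_{\pi,\theta'})\le2(\theta-\theta')^2\Big(R(\pi,\theta)+\frac1{\delta^6N}\Big).\tag{6}$$
Let $E$ be the event that $+1$ is played at $s_0$ in at least $N/2$ episodes. For $\theta'<0<\theta$,
$$R(\pi,\theta)\ge\frac{\theta}{2\delta^3}\,\mathbb P_{\pi,\theta}(E^c),\qquad R(\pi,\theta')\ge\frac{|\theta'|}{2\delta^3}\,\mathbb P_{\pi,\theta'}(E).\tag{7}$$

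Take $\theta\in[\delta,2\delta]$ and $\theta'=-\theta$. If $R(\pi,\theta)\le\delta^{-2}$, the right side of (6) is at most $64$. In either case, (7) and the Bretagnolle–Huber inequality give
$$R(\pi,\theta)+R(\pi,-\theta)\ge c_1\delta^{-2}$$
for a universal $c_1>0$.

All three families are closed under reflection. Compare $\mathcal T$ with its mirror image, and bound the oracle's regret by that of a constant action. This yields
$$\mathrm{Gain}\ge\frac1{\delta^2}\Big[\frac{c_1}2\,\mathcal T([\delta,2\delta])-\frac{\mathbb E_{\mathcal T}\max\{-\theta,0\}}{\delta}\Big].\tag{8}$$

*Signs and uniform noise.* Take $\delta=N^{-1/4}$ and $W=\delta+\sigma$. The last term of (8) vanishes. The mass of $[\delta,2\delta]$ is at least $1/2$ for signs and equals $\min\{1,\delta/(2\sigma)\}$ for uniform noise.

*Gaussian noise.* Take $\delta=\max\{N^{-1/4},16\sigma/c_1\}$ and $W=3\delta/2$. The mass of $[\delta,2\delta]$ is at least $1/2$. The last term of (8) is at most $2\sigma/\delta\le c_1/8$. ∎

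**Remark.** Delete the probe action and set $\varepsilon=1/(\delta\sqrt N)$. The same argument then gives gain $c\sqrt N$ for Gaussian noise of fixed small variance. Assumption 3.3 therefore cannot simply be dropped.

## F Proof of Theorem 5.2

### F.1 Upper bound

Put $\eta=3\sigma\ln(2DNH)/G\ge1/N$. We prove the bound $\tilde O((N\eta)^{1/3}/\sigma)$, which is the claim. If $\eta\ge N^{-1/4}$, it follows from Theorem 5.1. So assume $\eta<N^{-1/4}$ and set
$$x=(N\eta)^{-1/3}\in[N^{-1/4},1],\qquad \lambda=\sqrt{x/\eta}\in[1,\sqrt N].$$

**Training.** Run $\mathrm{Loc}(\sigma/G)$ on each training task. Let $\hat W_i$ be the largest estimate of coordinate $i$, minus $\sigma$.

The largest true coordinate is within $2\sigma\ln(2DNH)/G$ of $W_i+\sigma$, except with probability $1/(2DNH)$. All estimates are good, except with probability $G\beta$. Hence $\|\hat W-W\|_\infty\le\eta$ with probability at least $1-1/(NH)$. The exceptional event adds at most one to the regret, so we condition on its complement.

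Let $Q=\{y:\|y-\hat W\|_\infty\le\sigma-\eta\}$. This set lies in the support of $\mathcal T$ and contains $\{y:\|y-W\|_\infty\le\sigma-2\eta\}$. Let $\hat\pi$ minimise $(2\sigma)^{-D}\int_{Q\cap\Theta}R(\pi,\theta)\,d\theta$ to within one. Since regret is nonnegative,
$$\int_QR(\hat\pi,\theta)\,d\mathcal T(\theta)\le\mathrm{Mtr}^*(\mathcal T)+1 .$$

**Testing.** Apply Lemma B.3 with $Q$ and $x$. If it answers "inside", run $\hat\pi$. Otherwise run the safeguarded algorithm $\hat\pi_\lambda$ of Lemma B.4.

Apart from the cost of the test, the regret is at most
$$\begin{cases}R(\hat\pi,\theta)+(9\bar R/\lambda)\,\mathbf 1\{t(\theta)\le2x\}+1&\text{if }\theta\in Q,\\[2pt] C\lambda\bar R\sqrt{\ln N}+1&\text{if }\theta\notin Q.\end{cases}$$

For all $y\ge0$ we have $\mathcal T(t(\theta)\le y)\le D(y+2\eta)/\sigma$. Since $\eta\le x$,
$$\mathbb E\max\{t(\theta),x\}^{-2}=\int_x^\infty\frac{2\,\mathcal T(t(\theta)\le y)}{y^3}\,dy\le\frac{6D}{\sigma x}.$$
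The excess is therefore at most
$$\frac{CD}{\sigma}\Big[\frac\kappa x+\frac{x\bar R}{\lambda}+\eta\lambda\bar R\sqrt{\ln N}\Big]\le\frac{CD\,(\kappa+\Gamma\sqrt{\ln N})\,(N\eta)^{1/3}}{\sigma}.$$

### F.2 Lower bound

Use the model of Appendix E.2 with
$$\Lambda=C_2\ln N\ge2,\qquad \delta=(128\Lambda^2/N)^{1/4},$$
where $C_2$ is fixed below. Let $\mathcal T_0$ be uniform on $[0,2\sigma]$ and $\mathcal T_1$ uniform on $[-\Lambda\delta,\,2\sigma-\Lambda\delta]$. The hypothesis on $G$ ensures $G\Lambda\delta\le\sigma$, so $G\cdot\mathrm{TV}(\mathcal T_0,\mathcal T_1)\le1/2$.

**The oracle.** Always playing $+1$ shows that $\mathrm{Mtr}^*(\mathcal T_0)=0$. For $\mathcal T_1$, apply Lemma B.3 with $Q=[0,\infty)$ and $x=\delta$. Play $+1$ after "inside" and $-1$ otherwise. The regret is at most $C\ln N/\delta^2$ for $\theta\le2\delta$, and at most $C\ln N/\theta^2$ for $\theta>2\delta$. Thus
$$\mathrm{Mtr}^*(\mathcal T_1)\le\frac{C\Lambda\ln N}{\sigma\delta}\le\frac{\Lambda^2}{32\sigma\delta},$$
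where the last inequality fixes $C_2$.

**An arbitrary algorithm.** There are two cases.

First, suppose $R(\pi,\theta)\ge1/(128\Lambda^2\delta^2)$ for all $\theta\in[\delta,2\delta]$. Then the excess on $\mathcal T_0$ is at least $1/(256\Lambda^2\sigma\delta)$.

Otherwise, take $\theta\in[\delta,2\delta]$ that violates this inequality. By (7), $\mathbb P_{\pi,\theta}(E)\ge3/4$. For every $\theta'\in[-\Lambda\delta,0)$, the right side of (6) is at most $1/8$. Pinsker's inequality then gives $\mathbb P_{\pi,\theta'}(E)\ge1/2$. By (7) again,
$$\mathrm{Mtr}(\pi,\mathcal T_1)\ge\frac1{2\sigma}\int_0^{\Lambda\delta}\frac{y}{4\delta^3}\,dy=\frac{\Lambda^2}{16\sigma\delta}.$$
The excess on $\mathcal T_1$ is then at least $\Lambda^2/(32\sigma\delta)$.

In both cases the excesses sum to at least
$$\frac1{256\Lambda^2\sigma\delta}\ge\frac{c\,N^{1/4}}{\sigma\ln^{5/2}N}.$$
Lemma B.5 completes the proof. ∎
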